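# Soft Mixture Collapse: The Sample Bottleneck of Latent-Variable Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft mixture denoising (SMD) feeds a random latent variable into each backward step of a diffusion model, which lets it represent the exact reverse kernel. We ask which kernel it *learns* when trained with the standard $m$-sample likelihood bound. We show that this problem is convex in the latent distribution and has a sharp phase transition. Below an explicit number of samples, of the order of the number of steps $T$, the unique optimum ignores the latent and is exactly the Gaussian denoiser. When $m$ is proportional to $T$, the optimum learns the posterior covariance with its eigenvalues soft-thresholded at $1/m$. We also determine the price of dimension. For standard Gaussian data in dimension $D\to\infty$, the fraction of the Gaussian denoiser's error that survives training is $(1+m/(eD))^{-2}$, even with the most favourable number of steps and schedule of moderate steps. Halving the error takes about $1.13D$ samples.

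## 1 Introduction

The reverse kernel of a diffusion process is a mixture of Gaussians, while standard diffusion models (Ho et al., 2020) fit it with one Gaussian. Li, van Breugel and van der Schaar (2023) proposed SMD to close this gap, by letting the denoiser's mean depend on a noise input $\eta$.

**Current approximation theorems.** Li et al. showed that soft mixtures can attain zero denoising error, and Ishtiaque et al. (2026) proved universality of Gaussian-mixture kernels. Matching only the posterior covariance already improves the path KL divergence from order $1/T$ to $1/T^2$ (Reeves & Pfister, 2025; Akhtar et al., 2026). These results concern what a kernel can represent. They do not say which soft mixture a likelihood bound selects.

**Current multi-sample theory.** The SMD loss averages a log-likelihood over $\eta$, and such losses are minimized by point masses (Masegosa, 2020). Averaging over several draws, as in the last experiment of Li et al., leaves the expected loss unchanged. The standard repair moves the average inside the logarithm (Burda et al., 2016; Morningstar et al., 2022).

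For a *fixed* model, the gap of the repaired bound is asymptotically the relative variance of the weights divided by $2m$ (Domke & Sheldon, 2018; Nowozin, 2018). In high dimension the weights degenerate (Daudel et al., 2023). Eigenvalue thresholds for collapse are known from local stability analysis in deterministic annealing (Rose et al., 1990) and for linear VAEs (Lucas et al., 2019).

**Our training theorems.** We ask how many draws of $\eta$ are needed before a soft mixture stops being Gaussian, and what further draws buy. In contrast to the works above, we identify the *global* minimizer of the finite-$m$ loss over *all* latent distributions.

**Contributions.**

1. We prove an exact, non-asymptotic and dimension-free collapse threshold (Theorem 3.1).
2. For all bounded data, we find the learned covariance and the exact leading error when $m\asymp T$ (Theorem 4.1).
3. For log-concave data, we bound the benefit of $m$ samples independently of dimension (Theorem 4.2). For Gaussian data, we find the exact high-dimensional limit (Theorem 4.3).

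## 2 Background: Soft Mixture Denoising

The forward process on $\mathbb R^D$ is $q(x_t\mid x_{t-1})=\mathcal N(\sqrt{\alpha_t}x_{t-1},\beta_tI)$, with $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\prod_{j\le t}\alpha_j$. We study the steps $2\le t\le T$ and write
$$s_t=\frac{\bar\alpha_t}{1-\bar\alpha_t},\qquad \gamma_t=s_{t-1}-s_t,\qquad \tilde\beta_t=\frac{1-\bar\alpha_{t-1}}{1-\bar\alpha_t}\beta_t .$$

As implemented by Li et al., the SMD kernel is $\mathbb E_\eta\,\mathcal N(x_{t-1};\mu_\theta(x_t,t,\eta),\sigma_tI)$. With independent draws $\eta_1,\dots,\eta_m$, its loss at step $t$ is
$$\mathcal L_t^{(m)}=-\mathbb E\log\frac1m\sum_{i=1}^m\mathcal N\big(x_{t-1};\mu_\theta(x_t,t,\eta_i),\sigma_tI\big).$$
Up to constants, $m=1$ gives their loss. We allow arbitrary networks, so the loss is minimized separately for each $(t,x_t)$. Unless stated otherwise, $\sigma_t=\tilde\beta_t$.

Fix $(t,x_t)$ and standardize the target as $Y=(x_{t-1}-\mathbb E[x_{t-1}\mid x_t])/\sqrt{\sigma_t}$. The Gaussian formula for $q(x_{t-1}\mid x_t,x_0)$ gives
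$$Y=\Theta+Z,\qquad \Theta=\sqrt{\gamma_t}\,(x_0-\mathbb E[x_0\mid x_t]),\qquad \Sigma:=\operatorname{Cov}\Theta,$$
where $Z\sim\mathcal N(0,I)$ is independent of $\Theta$.

In these coordinates, an SMD kernel is $\nu*\mathcal N(0,I)$, where $\nu$ is the law of the standardized network output. Taking $\nu=\operatorname{Law}(\Theta)$ gives the exact kernel. The point mass $\nu_\circ$ at the origin gives the best vanilla Gaussian denoiser. Minimizing the loss means maximizing
$$G_m(\nu)=\mathbb E\log\frac1m\sum_{i=1}^mW_{\mu_i}(Y),\qquad W_\mu(y)=e^{\mu\cdot y-|\mu|^2/2},$$
where $\mu_1,\dots,\mu_m\sim\nu$ and $Y$ are independent.

## 3 Theory: Soft Mixtures Collapse Below a Sharp Threshold

We first show that the trained kernel is well defined, and then determine when it is the vanilla one.

### 3.1 Trained Denoising Errors

Although $G_m$ has degree $m$ in $\nu$, it is concave.

**Proposition 3.1 (Convexity of Training).** *Let $Y$ be any centered vector with a positive density and finite second moment. Then $G_m$ is concave and has a unique maximizer $\nu_m$. For $m\ge2$, we have $\nu_m=\nu_\circ$ if and only if*
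$$\mathbb E\log\Big(1+\frac{W_\mu(Y)-1}{m}\Big)\le0\quad\text{for all }\mu\in\mathbb R^D.\tag{1}$$

*Proof.* See Appendix A.

*Remark 3.1.* Condition (1) is a finite-$m$ analogue of Lindsay's (1983) optimality condition for mixture likelihoods.

We say that the step **collapses** at $x_t$ if $\nu_m=\nu_\circ$. The errors of Li et al. take an infimum over kernels. Ours use the kernel that training selects.

**Definition 3.1 (Trained Local and Global Errors).** Let $\mathcal K(\nu)=\mathrm{KL}(\operatorname{Law}Y\,\|\,\nu*\mathcal N(0,I))$, and set
$$\mathcal M_t^{(m)}=\mathbb E_{x_t}\mathcal K(\nu_m),\qquad \mathcal E^{(m)}=\sum_{t=2}^T\mathcal M_t^{(m)}.$$

By the chain rule, $\mathcal E^{(m)}$ is the KL divergence from $q(x_{1:T})$ to the trained backward process started at $q(x_T)$. Since $G_1(\nu)=-\frac12\int|\mu|^2d\nu$, the vanilla error is $\mathcal E^{(1)}$.

### 3.2 Collapse Theorem

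Call $\Theta$ *$\delta$-subgaussian* if $\mathbb Ee^{u\cdot\Theta}\le e^{\delta|u|^2/2}$ for all $u$.

**Theorem 3.1 (Sharp Collapse Threshold).** *In every dimension:*

*(a) If $\Theta$ is $\delta$-subgaussian and $(m-1)\delta\le1$, the step collapses.*

*(b) If $(m-1)\lambda_{\max}(\Sigma)>1$, it does not, and $\mathcal K(\nu_m)<\mathcal K(\nu_\circ)$.*

**Corollary 3.1 (Explicit Thresholds).**

*(a) For Gaussian data with largest covariance eigenvalue $v>0$, the step collapses if and only if $m\le1+(s_t+1/v)/\gamma_t$.*

*(b) Let the data be any mixture of Gaussians with covariance $vI$, $v\ge0$, whose means lie in a ball of radius $R$. The step collapses at every $x_t$ if*
$$(m-1)\,\gamma_t\Big[\frac{v}{1+s_tv}+\frac{R^2}{(1+s_tv)^2}\Big]\le1 .$$
*For two equally weighted components at distance $2R$, this condition is also necessary.*

*(c) For log-concave data and any variance $\sigma_t>0$, the step collapses at every $x_t$ if $m(1-\alpha_t\sigma_t/\beta_t)\le1$.*

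*Proof.* Both statements are proved in Appendix B.

*Remark 3.2.* With the common choice $\sigma_t=\beta_t$, condition (c) reads $m\beta_t\le1$. The schedule of Ho et al. has $\beta_t\le0.02$, so on log-concave data all the steps we consider collapse for every $m\le50$.

> ***Takeaway:*** Below the threshold, extra samples have no effect on the optimum. For bounded data and $\gamma_t\asymp1/T$, the threshold has order $T$.

## 4 Theory: What Is Learned Above the Threshold

We now measure the benefit of further samples, first for many steps and then in high dimension.

### 4.1 Soft-Thresholded Denoising

For a symmetric matrix $A$, let $A_+$ be $A$ with its negative eigenvalues set to zero.

**Theorem 4.1 (Soft-Thresholding Law).** *Fix $D$ and $K$. As $\epsilon\to0$, uniformly over centered $\Theta$ with $|\Theta|\le\epsilon$ and over $m\le K\epsilon^{-2}$,*
$$\operatorname{Cov}(\nu_m)=\Big(\Sigma-\frac Im\Big)_++o(\epsilon^2),\qquad \mathcal K(\nu_m)=\frac14\sum_{i=1}^D\min\Big\{\lambda_i(\Sigma),\frac1m\Big\}^2+o(\epsilon^4).$$

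*Consequently, let the data be bounded and let $s_t=s(1-t/T)$, where $s\in C^1[0,1]$ and $s,s'>0$. If $T\to\infty$ and $m/T\to\kappa\in(0,\infty)$, then*
$$T\,\mathcal E^{(m)}\longrightarrow\frac14\int_0^1\mathbb E\sum_{i=1}^D\min\Big\{s'(u)\lambda_i(u),\frac1\kappa\Big\}^2du,$$
*where $\lambda_i(u)$ are the eigenvalues of the posterior covariance of $x_0$ at signal-to-noise ratio $s(u)$.*

*Proof.* See Appendix D.

The limit is positive unless the data are a single point. Thus SMD with $m\asymp T$ still has error of order $1/T$, whereas a single Gaussian with matched covariance has error $O(1/T^2)$.

> ***Takeaway:*** The multi-sample loss acts as a trace penalty on the latent covariance. It subtracts $1/m$ from every eigenvalue and erases the smaller ones.

### 4.2 The Price of Dimension

A density $e^{-V}$ is *$\lambda$-strongly log-concave* if $V-\lambda|x|^2/2$ is convex. The case $\lambda=0$ is ordinary log-concavity.

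**Theorem 4.2 (Dimension-Free Limit on the Gain).** *Let the data be $\lambda$-strongly log-concave, $\lambda\ge0$, and suppose $\delta_t:=\gamma_t/(\lambda+s_t)\le1$. For a universal constant $C$ and all $m$ and $D$,*
$$0\le\mathcal M_t^{(1)}-\mathcal M_t^{(m)}\le C\,\delta_t\log(1+m\delta_t).$$

*Proof.* See Appendix C.

The condition on $\delta_t$ holds whenever the signal-to-noise ratio at most doubles per step.

For $\mathcal N(0,I)$ data, $\lambda=1$ and $\mathcal M_t^{(1)}=\frac D2(\delta_t-\log(1+\delta_t))\ge D\delta_t^2/8$. Training therefore removes at most a fraction $8Cm/D$ of the error. The next theorem gives the exact fraction.

**Theorem 4.3 (Exact High-Dimensional Error).** *Let the data be $\mathcal N(0,I_D)$, put $\delta_t=\gamma_t/(1+s_t)$, and let $D\to\infty$.*

*(a) If $D\delta_t\to\tau\in(0,\infty)$ and $m\delta_t\to\kappa\in(1,\infty)$, then $\mathcal M_t^{(m)}/\mathcal M_t^{(1)}\to\vartheta^2$, where $\vartheta\in(0,1)$ is the unique solution of*
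$$\kappa\vartheta=e^{\tau(1-\vartheta)}.$$

*(b) If $m/D\to\omega\in(0,\infty)$, then*
$$\inf\frac{\mathcal E^{(m)}}{\mathcal E^{(1)}}\longrightarrow\Big(1+\frac\omega e\Big)^{-2},$$
*where the infimum is over all $T\ge2$ and all schedules with $\delta_t\le1$. The choice $\delta_t=1/D+e/m$ attains the limit.*

*Proof.* See Appendix E.

*Remark 4.1.* In (a), the gain divided by $\delta_t$ tends to $\tau(1-\vartheta^2)/4$, which approaches $\frac12\log\kappa$ as $\tau\to\infty$. So the logarithm in Theorem 4.2 is sharp.

> ***Takeaway:*** Small steps cause collapse, and large steps require exponentially many samples. At the best compromise, halving the error takes $e(\sqrt2-1)D\approx1.13D$ samples.

## 5 Future Work

Our results describe population optima over unrestricted networks with a fixed component variance. They do not contradict the FID improvements reported by Li et al., but those improvements cannot come from mixture structure at the optimum of the loss. The results also do not cover training with an encoder or with proper scoring rules (De Bortoli et al., 2025). A natural next question is the collapse threshold when component covariances are learned.

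## A Proof of Proposition 3.1

The case $m=1$ is immediate in all our results. Throughout the appendices we take $m\ge2$ and write $p=1/m$ and $r=|\mu|^2$. Note that $W_\mu(y)=e^{|y|^2/2-|y-\mu|^2/2}\le e^{|y|^2/2}$.

**Existence.** For every $M$,
$$G_m(\nu)\le\tfrac12\mathbb E|Y|^2-\tfrac12\nu(|\mu|>M)^m\,\mathbb E(M-|Y|)_+^2 .$$
Hence the set $\{G_m\ge0\}$, which contains $\nu_\circ$, is tight. The integrand of $G_m$ is continuous and at most $|Y|^2/2$. By the portmanteau theorem and Fatou's lemma, $G_m$ is weakly upper semicontinuous, so a maximizer exists.

**Concavity and uniqueness.** For bounded positive i.i.d. variables $X_i$ with average $\bar X$, Frullani's integral gives
$$\mathbb E\log\bar X=\int_0^\infty\Big[e^{-mu}-\big(\mathbb Ee^{-uX_1}\big)^m\Big]\frac{du}u.\tag{2}$$
The exchange of integrals is valid in $[-\infty,\infty)$, because for fixed $X_i$ the integrand has one sign and $\log\bar X$ is bounded above.

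Apply (2) given $Y=y$, with $X_i=W_{\mu_i}(y)$. The transform $\int e^{-uW_\mu(y)}d\nu$ is linear in $\nu$, and $x^m$ is strictly convex on $[0,\infty)$. So $G_m$ is concave, and two maximizers have equal transforms for almost all $(u,y)$. Differentiating at $u=0$ shows that their Gaussian convolutions agree, so they are equal.

**Optimality conditions.** Let $S=\sum_{i=2}^mW_{\mu_i}(Y)$ with $\mu_i\sim\nu_m$, and put
$$\Psi(\mu)=\mathbb E\log(W_\mu(Y)+S),\qquad \Psi^*=\int\Psi\,d\nu_m,\qquad w=\frac{W_\mu(Y)}{W_\mu(Y)+S}.$$
The function $\Psi$ is finite and $C^1$, with gradient $\mathbb E[w(Y-\mu)]$. Mixing $\nu_m$ with an atom of mass $\varepsilon$ at $\mu$ changes $G_m$ by $m\varepsilon(\Psi(\mu)-\Psi^*)+O(\varepsilon^2)$. Therefore
$$\Psi\le\Psi^*\text{ everywhere};\qquad \Psi=\Psi^*\ \text{ and }\ \mathbb E[wY]=\mu\,\mathbb Ew\ \text{ on }\operatorname{supp}\nu_m.\tag{3}$$
If $\nu_m=\nu_\circ$, the first statement is (1).

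Conversely, bound $x^m$ in (2) below by its tangent at $x=e^{-u}$. This gives
$$\mathbb E\log\bar X\le m\,\mathbb E\log\big(1+(X_1-1)/m\big).\tag{4}$$
Under (1), it follows that $G_m(\nu)\le0=G_m(\nu_\circ)$ for all $\nu$. ∎

We record one consequence. With $g=\int W_\mu\,d\nu$, Jensen's inequality gives
$$\mathcal K(\nu_\circ)-\mathcal K(\nu)=\mathbb E\log g(Y)\ge G_m(\nu).\tag{5}$$

## B Proofs of Theorem 3.1 and Corollary 3.1

Let $\Lambda(x)=\log(1-p+pe^x)$. The left side of (1) is $\mathbb E\Lambda(\mu\cdot Y-r/2)$.

**Part (b).** At $\mu=0$ this function and its gradient vanish, and its Hessian is $p(1-p)(I+\Sigma)-pI$. The Hessian has a positive eigenvalue when $(m-1)\lambda_{\max}(\Sigma)>1$. Then (1) fails, so $G_m(\nu_m)>0$, and (5) finishes the proof.

**Part (a).** Put $n=m-1$ and fix $\mu\neq0$. For $U_u\sim\mathcal N(-u/2,u)$, define
$$F_u(x)=\mathbb E\Lambda(x+U_u),\qquad A(u)=\mathbb E\Lambda''(U_u),\qquad B(u)=\mathbb E\Lambda'(U_u)^2 .$$
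We must show $\mathbb EF_r(\mu\cdot\Theta)\le0$. Since $\Lambda''-\Lambda'=-(\Lambda')^2$, the heat equation gives
$$F_r(0)=-\tfrac12\int_0^rB(u)\,du.\tag{6}$$

Let $\phi_u$ be the $\mathcal N(0,u)$ density. For $x\ge0$, write $z=e^x$, $P=nz+1$, $Q=n+z$ and $H=\sinh^2(x/2)$. Direct expansion gives
$$P\ge Q,\qquad PQ=z(m^2+4nH),\qquad P^2+zQ^2=z(z+1)(m^2+4H).$$
Also,
$$\Lambda'(x)=\frac zQ,\quad \Lambda'(-x)=\frac1P,\quad \Lambda''(x)=\frac{nz}{Q^2},\quad \Lambda''(-x)=\frac{nz}{P^2}.$$
The density of $U_u$ is $e^{-x/2-u/8}\phi_u(x)$, so for bounded $\psi$,
$$\mathbb E\psi(U_u)=e^{-u/8}\int_0^\infty\big[z^{-1/2}\psi(x)+z^{1/2}\psi(-x)\big]\phi_u(x)\,dx.\tag{7}$$

*Step 1: $B\ge A/n$.* For $\psi=(\Lambda')^2-\Lambda''/n$, the bracket in (7) is $z^{1/2}(z-1)(Q^{-2}-P^{-2})\ge0$.

*Step 2: $e^{p(1-p)u/2}A(u)$ is nonincreasing.* Let $b=1-2p$, so that $1-b^2=4n/m^2=4p(1-p)$. For $\psi=\Lambda''$, the bracket is $2\cosh(bx/2)\,k(x)$, where
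$$k(x)=\frac n{m^2}\cdot\frac{m^2+4H}{m^2+4nH}\cdot\frac{\cosh(x/2)}{\cosh(bx/2)\,(1+(1-b^2)H)} .$$
The middle factor is nonincreasing. So is the last. Indeed, since $\tanh(by)\ge b\tanh y$ and $1+(1-b^2)\sinh^2y\le\cosh^2y$, its logarithmic derivative in $y=x/2$ is at most
$$(1-b^2)\tanh y-2(1-b^2)\tanh y\le0.$$
Now (7) becomes
$$e^{p(1-p)u/2}A(u)=\mathbb E\,k\big(|\sqrt u\,Z_1+bu/2|\big).$$
The event $|\sqrt uZ_1+bu/2|\le x$ confines $Z_1$ to an interval that shrinks, and whose center moves away from $0$, as $u$ grows. Its probability decreases, which proves the step.

*Step 3: $c:=(\log F_r'')'(0)$ lies in $[0,1-p]$.* Let $h(x)=e^x/(1+e^x)^2$ and $h_r=h*\phi_r$. Both are even and log-concave, and $F_r''(x)=h_r(x-r/2-\log n)$. Thus $\xi=-h_r'/h_r$ is odd and nondecreasing, and
$$0\le c=\xi(r/2+\log n)\le\xi(x_*),\qquad x_*=(1-p)r+\log n .$$
Differentiating the Gaussian factor in the convolution, then pairing $x$ with $-x$, gives
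$$h_r'(x_*)+(1-p)h_r(x_*)=\frac{e^{-(1-p)^2r/2}}r\int_0^\infty x\,nz\Big[\frac{z^{1-p}}{P^2}-\frac{z^{-(1-p)}}{Q^2}\Big]\phi_r(x)\,dx .$$
We have $P=Q$ at $x=0$, and $\frac d{dx}\log(P/Q)=(n^2-1)z/(PQ)\le1-2p$. So $P/Q\le z^{1-p}$, the integral is nonnegative, and $\xi(x_*)\le1-p$.

*Step 4: conclusion.* Log-concavity gives $F_r''(x)\le A(r)e^{cx}$ for all real $x$. Integrating twice,
$$F_r(x)\le F_r(0)+F_r'(0)x+A(r)\,\frac{e^{cx}-1-cx}{c^2},$$
read by continuity if $c=0$. Since $\Theta$ is centered and $(1/n)$-subgaussian,
$$\mathbb EF_r(\mu\cdot\Theta)-F_r(0)\le A(r)\frac{e^{c^2r/(2n)}-1}{c^2}\le A(r)\frac{e^{p(1-p)r/2}-1}{(1-p)^2}.$$
The second inequality uses Step 3 and monotonicity in $c^2$. On the other hand, (6) and Steps 1 and 2 give
$$-F_r(0)\ge\frac{A(r)}{2n}\int_0^re^{p(1-p)(r-u)/2}du=A(r)\frac{e^{p(1-p)r/2}-1}{(1-p)^2}.$$
Hence (1) holds. ∎

**The corollary.** For Gaussian data, $\Theta$ is Gaussian with $\lambda_{\max}(\Sigma)=\gamma_t/(s_t+1/v)$. The two conditions of the theorem are then complementary, proving (a).

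In (b), given $x_t$ and up to a translation, $x_0$ is the random component mean divided by $1+s_tv$, plus an independent $\mathcal N(0,\frac v{1+s_tv}I)$ vector. Hoeffding's lemma gives the required subgaussian constant. For two equally weighted components, this constant equals $\lambda_{\max}(\Sigma)$ when the posterior weights are equal. By continuity, if the condition fails, collapse fails on an open set of $x_t$.

For (c), we use Hargé's (2004) inequality: *if $X$ is centered and $(1/v)$-strongly log-concave, then $\mathbb E\psi(X)\le\mathbb E\psi(\sqrt vZ)$ for every convex $\psi$.* The law of $x_{t-1}$ is log-concave, so by Bayes' rule $Y$ is $(\alpha_t\sigma_t/\beta_t)$-strongly log-concave. By hypothesis this constant is at least $1-p$. The integrand in (1) is convex in $Y$, so it suffices to check (1) for $Y\sim\mathcal N(0,(1+1/n)I)$. That case is Theorem 3.1(a). ∎

## C Proof of Theorem 4.2

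Write $\nu=\nu_m$. For $\mu\in\operatorname{supp}\nu$ and $w$ as in (3), let $a=\mathbb Ew$ and $b=\mathbb Ew^2$, both functions of $\mu$. Let $\rho$ be the supremum of $|\mu|$ over the support.

**Lemma C.1.** *There are universal constants $C_1$ and $c_0\in(0,1)$ with the following property. If $\Theta$ is $1$-subgaussian, then $\rho^2\le C_1\log m$, and $b\ge c_0e^{c_0r}/m^2$ on the support.*

*Proof.* By symmetry, $S/(W_{\mu_1}+S)$ has mean $1-p$. Jensen's inequality then gives $\mathbb E\log S\le\Psi^*-p$. By Fatou's lemma, $\limsup_{|\mu|\to\infty}\Psi(\mu)\le\mathbb E\log S$. So (3) shows that $\rho<\infty$, and that on the support
$$\mathbb E\ell\ge p,\qquad\text{where }\ell=\log(1+W_\mu/S)=-\log(1-w).$$

Let $\hat{\mathbb E}[\cdot]=\mathbb E[w\,\cdot]/a$. By (3), $\hat{\mathbb E}[\mu\cdot Y]=r$. Since $\mathbb Ee^{u\cdot Y}\le e^{|u|^2}$, two uses of Jensen's inequality give
$$\frac r2-\log\frac ba\le\hat{\mathbb E}\log\frac{e^{\mu\cdot Y/2}}w\le\log\frac{\mathbb Ee^{\mu\cdot Y/2}}a\le\frac r4-\log a .$$
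Thus $a^2e^{r/4}\le b$. As $b\le a$, we also get $b\le e^{-r/4}$.

Next, $\ell\le\log2+|(\mu-\mu_2)\cdot Y|+\rho^2/2$, so $\|1+\ell\|_4\le C(1+\rho^2)$. The inequality $\ell\le e^\ell-1$ is equivalent to $\ell\le w(1+\ell)$. At a support point of norm $\rho$, Cauchy–Schwarz therefore gives
$$p\le C(1+\rho^2)e^{-\rho^2/8}.$$
This proves the first claim.

At any support point, $\ell\le w+w\ell\le w+w^2(1+\ell)$. Hölder's inequality and $w\le1$ give
$$p\le\sqrt b\,e^{-r/8}+Cb^{3/4}\log m .$$
So either $b\ge e^{r/4}/(4m^2)$, or $b\ge cm^{-3/2}\ge ce^{r/(2C_1)}/m^2$ for a universal $c>0$. ∎

Now write $\delta=\delta_t$. The vector $\Theta$ is $(1/\delta)$-strongly log-concave, hence $\delta$-subgaussian by Hargé's inequality. The lower bound in the theorem follows from (5). For the upper bound we may assume $\nu\ne\nu_\circ$, so $m\delta>1$ by Theorem 3.1.

**An exponential moment.** Caffarelli's (2000) theorem states that *a $(1/\delta)$-strongly log-concave law is the image of a standard Gaussian under a $\sqrt\delta$-Lipschitz map.* So $Y$ is a function of a standard Gaussian $\xi\in\mathbb R^{2D}$, with Jacobian $J$ satisfying $\|J\|_{\rm op}^2\le1+\delta$.

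Let $w_i=W_{\mu_i}/\sum_jW_{\mu_j}$ and $\bar\mu(y)=\sum_iw_i\mu_i$. The Jacobian of $\bar\mu$ is
$$\Gamma=\sum_iw_i\mu_i\mu_i^\top-\bar\mu\bar\mu^\top\succeq0.$$
Put $N=\mathbb E\sum_iw_i|\mu_i|^2=m\int ra\,d\nu$. By (3), $N=\mathbb E[Y\cdot\bar\mu(Y)]$.

For Lipschitz functions, the Gaussian covariance identity reads
$$\operatorname{Cov}(\psi_1(\xi),\psi_2(\xi))=\int_0^1\mathbb E[\nabla\psi_1(\xi)\cdot\nabla\psi_2(\xi_u)]\,du,$$
where $\xi_u=u\xi+\sqrt{1-u^2}\xi'$ and $\xi'$ is an independent copy. Apply it coordinatewise, given the $\mu_i$. Since $Y$ is centered,
$$N=\int_0^1\mathbb E\operatorname{tr}\big(\Gamma J(\xi)J(\xi_u)^\top\big)du\le(1+\delta)\,\mathbb E\operatorname{tr}\Gamma=(1+\delta)(N-\mathbb E|\bar\mu|^2).$$
Hence $\mathbb E|\bar\mu|^2\le\delta N$.

The cross terms in $\mathbb E|\bar\mu|^2$ are nonnegative. Indeed, $x^{-2}=\int_0^\infty ue^{-ux}du$ gives
$$\mathbb E[w_1w_2\,\mu_1\cdot\mu_2\mid Y]=\int_0^\infty u\,\Big|\int\mu W_\mu e^{-uW_\mu}d\nu\Big|^2\Big(\int e^{-uW_\mu}d\nu\Big)^{m-2}du\ge0 .$$
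Therefore $\int rb\,d\nu\le\delta\int ra\,d\nu$. Using $a\le\sqrt b$ and Cauchy–Schwarz, we get $\int rb\,d\nu\le\delta^2\int r\,d\nu$.

Since $r$ and $e^{c_0r}$ increase together, $\int re^{c_0r}d\nu\ge\int r\,d\nu\int e^{c_0r}d\nu$. Lemma C.1 now yields
$$\int e^{c_0r}d\nu\le(m\delta)^2/c_0.\tag{8}$$

**The gain.** By (5) and Jensen's inequality,
$$\mathcal K(\nu_\circ)-\mathcal K(\nu)\le\log\mathbb Eg(Y)\le\log\int e^{\delta r/2}d\nu .$$
If $\delta\le2c_0$, Jensen's inequality and (8) bound this by $\frac\delta{2c_0}\log((m\delta)^2/c_0)$. Otherwise it is at most $\frac{C_1}2\delta\log m$, with $m\le m\delta/(2c_0)$. As $m\delta>1$, both bounds are at most $C\delta\log(1+m\delta)$. ∎

## D Proof of Theorem 4.1

**Two general inequalities.** Let $f=\mathbb E_\Theta W_\Theta$ and $g=\int W_\mu d\nu$. These are the densities of the true and model kernels relative to $\mathcal N(0,I)$. We write $\mathbb E_f,\mathbb E_g$ for the corresponding expectations over $y$. Put
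$$X_\mu=W_\mu/g,\qquad \bar X=\frac1m\sum_iX_{\mu_i},\qquad \zeta(x)=x-\log(1+x).$$
Since $\int X_\mu d\nu=1$, the equality in (5) shows that $\nu_m$ minimizes
$$\mathcal K(\nu_\circ)-G_m(\nu)=\mathcal K(\nu)+\Delta(\nu),\qquad\Delta(\nu)=\mathbb E\zeta(\bar X(Y)-1)\ge0 .$$
Inequality (4) gives
$$m\Delta(\nu)\ge\mathbb E_f\int m^2\zeta\Big(\frac{X_\mu-1}m\Big)d\nu.\tag{9}$$
For symmetric $B\prec I$, apply $\mathcal K\ge\mathbb E_f\psi-\log\mathbb E_ge^\psi$ to $\psi=\frac12y^\top By$. This gives
$$\mathcal K(\nu)\ge\tfrac12\operatorname{tr}(B(I+\Sigma))+\tfrac12\log\det(I-B)-\log\int e^{\frac12\mu^\top B(I-B)^{-1}\mu}d\nu.\tag{10}$$

**Step 1: a competitor.** Let $\nu$ be centered and supported in $|\mu|\le\epsilon$, with covariance $V$. Taylor's theorem gives
$$f-g=\tfrac12\langle\Sigma-V,yy^\top-I\rangle+O(\epsilon^3e^{C|y|}),\qquad X_\mu-1=\mu\cdot y+O(\epsilon^2e^{C|y|}).$$
Moreover, $f$, $g$, $X_\mu$ and their reciprocals are all $1+O(\epsilon e^{C|y|})$. Expanding $\zeta$ to second order in $\mathcal K=\mathbb E_f\zeta(g/f-1)$ and in $\Delta$, we obtain
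$$\mathcal K(\nu)=\tfrac14\|\Sigma-V\|_F^2+O(\epsilon^5),\qquad\Delta(\nu)=\frac{\operatorname{tr}V+O(\epsilon^3)}{2m}.\tag{11}$$

By Hoeffding's lemma, $\Theta$ is $\epsilon^2$-subgaussian. If $m\epsilon^2\le1$, the step collapses and $\Sigma\preceq I/m$, so (11) with $V=0$ proves the claim. Assume from now on that $1\le m\epsilon^2\le K$. Define
$$\mathcal Q(V)=\tfrac14\|\Sigma-V\|_F^2+\frac{\operatorname{tr}V}{2m},\qquad V_0=(\Sigma-I/m)_+ .$$
Shrinking $\Theta$ along the eigenvectors of $\Sigma$ gives a competitor with covariance $V_0$. Hence
$$\mathcal K(\nu_m)+\Delta(\nu_m)\le\mathcal Q(V_0)+O(\epsilon^5)=O(\epsilon^4).\tag{12}$$

**Step 2: moments of the optimum.** Now take $\nu=\nu_m$ and $V=\int\mu\mu^\top d\nu$. Lemma C.1 gives $\rho^2=O(\log(1/\epsilon))$. The Hellinger bound $\mathbb E(\sqrt{f(Z)}-\sqrt{g(Z)})^2\le\mathcal K$ and Cauchy–Schwarz give
$$|\mathbb E_f\psi-\mathbb E_g\psi|\le\sqrt{2\mathcal K\,(\mathbb E_f\psi^2+\mathbb E_g\psi^2)}.$$
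Take $\psi=|y|^2$ and use $\mathbb E_g|y|^4\le C(1+\rho^2\operatorname{tr}V)$. Then $\operatorname{tr}V\le C\epsilon^2(1+\rho^2\operatorname{tr}V)$, so $\operatorname{tr}V=O(\epsilon^2)$. Taking $\psi=y_i$ gives $\int\mu\,d\nu=O(\epsilon^2)$.

Apply (10) with $B=\Sigma-V$. Since $\|B\|\rho^2\to0$, its last logarithm is at most $\frac12\langle B,V\rangle+o(\epsilon^4)$. Therefore
$$\mathcal K(\nu)\ge\tfrac14\|\Sigma-V\|_F^2-o(\epsilon^4).\tag{13}$$

**Step 3: the trace penalty.** Let $\mathcal A=\{f\ge(1-\sqrt\epsilon)g,\ |y|\le1/\epsilon\}$. Where the first condition fails, $(\sqrt f-\sqrt g)^2\ge\epsilon g/4$. The Hellinger bound and Markov's inequality for $|y|^4$ then give $\mathbb P_g(\mathcal A^c)=O(\epsilon^3)$.

Convex duality gives $\zeta(x)\ge ax-\zeta(-a)$ for $a<1$. Use it in (9) with $a=\mu\cdot y/m$, which tends to zero uniformly on $\mathcal A$. We get
$$m\Delta\ge(1-\sqrt\epsilon)\,\mathbb E_g\Big[\mathbf 1_{\mathcal A}\int\Big((\mu\cdot y)(X_\mu-1)-\big(\tfrac12+o(1)\big)(\mu\cdot y)^2\Big)d\nu\Big].$$
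The inner integral is at most $2\rho|y|+\rho^2|y|^2$ in absolute value. By Hölder's inequality, removing $\mathbf 1_{\mathcal A}$ costs $O(\epsilon^{9/4}(1+\rho)^4)=o(\epsilon^2)$. The unrestricted terms are
$$\mathbb E_g\!\int(\mu\cdot y)X_\mu\,d\nu=\operatorname{tr}V,\qquad \mathbb E_g\!\int\mu\cdot y\,d\nu=\Big|\int\mu\,d\nu\Big|^2,\qquad \mathbb E_g\!\int(\mu\cdot y)^2d\nu=\operatorname{tr}(V+V^2).$$
Hence
$$\Delta(\nu)\ge\frac{\operatorname{tr}V}{2m}-o(\epsilon^4).\tag{14}$$

**Step 4: conclusion.** Up to a constant, $\mathcal Q(V)=\frac14\|\Sigma-I/m-V\|_F^2$. Since $V_0$ is the projection of $\Sigma-I/m$ onto the positive semidefinite cone,
$$\mathcal Q(V)\ge\mathcal Q(V_0)+\tfrac14\|V-V_0\|_F^2.$$
So (12)–(14) force $V=V_0+o(\epsilon^2)$, and they force equality in (13) up to $o(\epsilon^4)$. This proves both expansions.

For data in a ball of radius $R$, take $\epsilon^2=4R^2\max_t\gamma_t=O(1/T)$. The remainders are uniform in $(t,x_t)$ and sum to $o(1/T)$. Also $T\gamma_t=s'(1-t/T)+o(1)$ uniformly in $t$. The stated integrand is continuous by dominated convergence, so the Riemann sums converge. ∎

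## E Proof of Theorem 4.3

**Part (a).** Write $\delta=\delta_t$. Then $Y\sim\mathcal N(0,(1+\delta)I)$ and $\mathcal K(\nu_\circ)/\delta\to\tau/4$. We keep the notation of Appendix D. The strictly convex function
$$\mathcal J(x)=\frac{(\tau-x)^2}{4\tau}+\frac{e^x-1}{2\kappa}$$
is minimized at $r_*=\tau(1-\vartheta)>0$.

*A competitor.* Let $\nu$ be uniform on $\{\pm\sqrt a\}^D$, with $a=r_*/D$. Since $\log\cosh x=x^2/2-x^4/12+O(x^6)$,
$$\mathbb E\log g(Y)=D\big(\mathbb E\log\cosh(\sqrt aY_1)-a/2\big)=\frac{\delta r_*}2-\frac{r_*^2}{4D}+o(\delta).$$
Thus $\mathcal K(\nu)/\delta\to(\tau-r_*)^2/(4\tau)$.

For $X=X_\mu(Y)$ with $\mu\sim\nu$, we have
$$\mathbb E[X^j\mid Y]=\prod_i\frac{\cosh(j\sqrt aY_i)}{\cosh^j(\sqrt aY_i)}.$$
In particular, $\mathbb EX^2=(1+\mathbb E\tanh^2(\sqrt aY_1))^D\to e^{r_*}$. For $j\in\{6,-2\}$ the product is at most $e^{18a|Y|^2}$, whose mean stays bounded. Conditional independence then gives $\mathbb E|\bar X-1|^6=O(m^{-3})$, and Jensen's inequality gives $\mathbb E\bar X^{-2}=O(1)$.

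Now $\zeta(x-1)\le\frac12(x-1)^2+|x-1|^3/(2x)$. By Cauchy–Schwarz, $m\Delta(\nu)\le\frac12(e^{r_*}-1)+o(1)$. Therefore
$$\big(\mathcal K(\nu_m)+\Delta(\nu_m)\big)/\delta\le\mathcal J(r_*)+o(1).\tag{15}$$

*The optimum.* Take $\nu=\nu_m$ and $\bar r=\int r\,d\nu$. By (8), $r$ has a uniformly bounded exponential moment. Apply (10) with $B=(\delta-\bar r/D)I$, whose operator norm is $O(\delta)$. Expanding gives
$$\mathcal K(\nu)/\delta\ge\frac{(\tau-\bar r)^2}{4\tau}-o(1).\tag{16}$$

Both $\mathcal K(\nu_\circ)$ and $\mathcal K(\nu)$ tend to zero. By Pinsker's inequality, $f(Z)$ and $g(Z)$ tend to $1$ in probability. Along any sequence with $|\mu|^2\to x<\infty$, it follows that
$$f(Z)\,m^2\zeta\Big(\frac{X_\mu(Z)-1}m\Big)\longrightarrow\tfrac12\big(e^{\sqrt xZ_1-x/2}-1\big)^2\quad\text{in law}.$$
The left side is nonnegative and the limit has mean $(e^x-1)/2$. By Fatou's lemma and a subsequence argument, the mean of the left side is at least $(e^r-1)/2-o(1)$, uniformly over $r\le M$ for each fixed $M$.

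Hence (9) and Jensen's inequality give
$$2m\Delta(\nu)\ge\exp\Big(\int_{r\le M}r\,d\nu\Big)-1-o(1).$$
By (8), $\int_{r>M}r\,d\nu\to0$ uniformly as $M\to\infty$. So $\Delta(\nu)/\delta\ge(e^{\bar r}-1)/(2\kappa)-o(1)$.

Together with (15) and (16), this gives $\mathcal J(\bar r)\le\mathcal J(r_*)+o(1)$. Thus $\bar r\to r_*$ and (16) is asymptotically an equality. The ratio of errors tends to $(1-r_*/\tau)^2=\vartheta^2$.

**Part (b).** The global ratio is a weighted average of local ratios. For the lower bound it therefore suffices to consider one sequence $\delta\le1$. Pass to a subsequence with $D\delta\to\tau\in[0,\infty]$.

- If $\omega\tau<1$, the step eventually collapses and the ratio is $1$.
- If $\omega\tau=1$, the proof of (a) applies with $r_*=0$. The exponential moment is trivially bounded whenever the step collapses. The ratio tends to $1$.
- If $\tau=\infty$, Theorem 4.2 bounds the fraction removed by $8C\log(1+m\delta)/(D\delta)\to0$.
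- Otherwise (a) applies with $\kappa=\omega\tau$. From $e^x\ge ex$ we get $\omega\tau\vartheta\ge e\tau(1-\vartheta)$, that is, $\vartheta\ge(1+\omega/e)^{-1}$.

Equality holds in the last case when $\tau=1+e/\omega$. This is the limit of $D\delta$ for $\delta=1/D+e/m$, and using that value at every step attains the bound. ∎
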